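# Delay-independent Linear Distributed Regulation and the Limits of Cooperative Voltage Control in Microgrids

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine which steady-state objectives a linear time-invariant distributed protocol can enforce on a physically coupled linear plant when the communication delays are arbitrary. The plant is stabilizable by decentralized feedback, the communication graph is strongly connected, and the objective has one linear equation per control input. For constant delays, and for bounded time-varying delays, we give necessary and sufficient conditions for the existence of a protocol with a positive gain margin on its links. Dropping the margin can add only limiting cases. Both conditions depend on the plant only through its steady states. We apply them to linearized microgrids with proportional reactive power sharing. A pilot bus can be regulated with a margin exactly when the lead inverter's influence on it exceeds that of all other inverters together. If every inverter's share is below one half, the share-weighted average is the only average of terminal voltages that can be regulated on every inductive grid under all constant delays. Under time-varying delays, no such average can.**

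## I. INTRODUCTION

Secondary voltage control of a microgrid has two tasks. It must restore a chosen voltage, and it must divide the reactive power among the inverters in prescribed proportions. Distributed controllers do this by exchanging messages, so their tolerance of communication delay is a basic design question.

Nojavanzadeh, Lotfifard, Liu, Saberi and Stoorvogel [1] seek the strongest form of this tolerance: a scale-free controller that works for any number of inverters and any delays. Their lead inverter turns the pilot bus error into a reactive power reference, which the other inverters track by consensus. Their analysis takes this reference as given. In operation, however, the reference responds through the grid to every inverter, and this closes a feedback loop around the delays. We ask when such a loop can be made stable for all delays.

Earlier work gives sufficient conditions for particular controllers. Schiffer, Dörfler and Fridman [2] obtain delay-dependent conditions for distributed averaging control of the nonlinear grid under fast-varying delays and switching. Li, Watson and Lestas [3] achieve frequency control for all constant delays by passivity and the scattering transformation [4]. For general multi-channel plants, distributed stabilization with bounded transmission delays is studied in [5]. For agents without physical coupling, Barkai and Morărescu [6] identify the agreement trajectories that survive transmission delays. Without delays, regulation of a stable plant needs only a nonsingular steady-state gain [7]. We know of no counterpart of this last condition for arbitrary delays.

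This paper provides one. Its contributions, all for linear time-invariant protocols, are as follows. (1) For constant delays, the objectives that can be enforced with a margin form one connected component of an explicit set of subspaces. (2) For time-varying delays, they are the objectives that satisfy a diagonal dominance condition. (3) For microgrids, these conditions give a sharp threshold for pilot bus regulation and single out one average voltage objective. The impossibility statements cover protocols of every order, including those designed with full knowledge of the grid and the graph.

Several ideas are borrowed. The obstruction in (1) adapts the clock-shifting argument of [8]. We also use the polydisc test for delay-independent stability [9], the link between asynchronous iteration and maximum norms [10], [11], and invariant convex bodies [12].

Section II gives the model, Section III the solvability conditions, and Section IV their consequences for microgrids. Section V concludes, and the appendices contain the proofs.

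## II. MODELLING OF THE PLANT AND THE PROTOCOL

Consider $N\ge2$ agents acting on a common plant

$$\dot x=Ax+\sum_{i=1}^N B_iu_i+d_0,\qquad y_i=C_ix+d_i, \tag{1}$$

where $d_0,\dots,d_N$ are unknown constant disturbances. Agent $i$ sets $u_i\in\mathbb R^{m_i}$ and measures $y_i\in\mathbb R^{p_i}$, with $m_i\ge1$ and $p_i\geq 0$. Write

$$w_i=(u_i,y_i)\in W_i=\mathbb R^{m_i+p_i},\qquad W=\bigoplus_i W_i,\qquad m=\sum_i m_i,\qquad p=\sum_i p_i.$$

The undisturbed steady states of the plant form the subspace

$$\mathcal B=\Big\{w\in W:\ Ax+\sum_iB_iu_i=0\text{ and }y_i=C_ix\text{ for all }i,\text{ for some }x\Big\}.$$

The agents communicate over a fixed, strongly connected directed graph. Let $\mathcal N_i$ be the set of agents that send to $i$. A *protocol* has the form

$$\begin{pmatrix}\dot\chi_i\\ u_i\end{pmatrix}=\Theta_{ii}\mu_i(t)+h_i(t),\qquad h_i(t)=\sum_{j\in\mathcal N_i}\Theta_{ij}\,\mu_j\big(t-\tau_{ij}(t)\big), \tag{2}$$

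where $\mu_i=(\chi_i,y_i)$. The states $\chi_i$ have any finite dimensions, and the $\Theta_{ij}$ are any constant real matrices. Thus an agent may send its whole state and all its measurements. We call the closed loop *stable* if all its undisturbed solutions tend to zero.

**Assumption 1** Some protocol without links makes the closed loop stable.

This holds if $A$ is Hurwitz, and in general it means that there are no unstable decentralized fixed modes [13]. It is necessary for the problems below, by Lemma 2 in Appendix A. It implies $\dim\mathcal B=m$.

An *objective* is a $p$-dimensional subspace $\mathcal C\subset W$, that is, a set of $m$ independent linear equations. Set-points are absorbed by shifting coordinates.

**Problem 1** Find a protocol such that, for all constant delays $\tau_{ij}\ge0$, the closed loop is stable and $\operatorname{dist}(w(t),\mathcal C)\to0$ for all disturbances.

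**Problem 2** Find a protocol that does the same for all bounded measurable delays $\tau_{ij}(t)\ge0$.

The delays in Problem 2 have no rate bound and may reorder messages. They include packet loss and temporary link failure when the receiver holds its last message.

A solution has a *margin* if there is a factor larger than 1 such that multiplying all link gains $\Theta_{ij}$, $j\ne i$, by this factor preserves stability for all the delays concerned.

## III. SOLVABILITY OF DELAY-INDEPENDENT REGULATION

Shifting the agents' clocks is equivalent, for the protocol, to changing the delays. The plant still couples the agents in real time. At low frequency, long delays can therefore rotate each agent's signals by an arbitrary phase relative to the plant. For $\xi\in\mathbb T^N=\{\xi\in\mathbb C^N:|\xi_i|=1\}$, let $\Xi$ multiply the component $w_i$ by $\xi_i$.

**Definition 1** $\Omega$ is the set of real $p$-dimensional subspaces $\mathcal C\subset W$ such that, after complexification,

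$$\mathcal C\cap\Xi\mathcal B=\{0\}\quad\text{for all }\xi\in\mathbb T^N. \tag{3}$$

A subspace $\mathcal D=\bigoplus\mathcal D_i$ is *decentralized* if $\mathcal D_i\subset W_i$, $\dim\mathcal D_i=p_i$ and $\mathcal D\cap\mathcal B=\{0\}$.

The set $\Omega$ is open in the Grassmannian and contains every decentralized subspace.

**Lemma 1** *The decentralized subspaces form a nonempty path-connected set.*

Let $\Omega_0$ be the connected component of $\Omega$ that contains them. If $A$ is Hurwitz, this is the component of the open-loop subspace $\{u=0\}$.

**Theorem 1 (constant delays)** *Under Assumption 1, Problem 1 is solvable with a margin if and only if $\mathcal C\in\Omega_0$. If it is solvable at all, then $\mathcal C$ lies in the closure of $\Omega_0$.*

*Proof:* Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 1** Suppose the links are divided into classes, with one common delay in each class. The same proof then applies, with $\xi$ restricted so that $\xi_j/\xi_i$ is constant on each class. For symmetric delays on an undirected graph, this leaves $\xi\in\{\pm1\}^N$. For a single delay on an aperiodic graph, only the classical condition $\mathcal C\cap\mathcal B=\{0\}$ remains.

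**Definition 2** An objective $\mathcal C$ is *dominant* if there are seminorms $\|\cdot\|_i$ on $W_i$, whose kernels form a decentralized subspace, and a number $\kappa\in(0,1)$ such that

$$\max_k\|c_k\|_k\le\kappa\max_{i\ne j}\|b^i_j\|_j \tag{4}$$

whenever $c\in\mathcal C$ and $b^1,\dots,b^N\in\mathcal B$ satisfy $b^i_i=c_i$ for every $i$.

In words, each agent may have observed a different steady state of the plant. If these observations fit together into a point of $\mathcal C$, that point must be smaller than the unobserved parts of those steady states.

**Theorem 2 (time-varying delays)** *Under Assumption 1, Problem 2 is solvable with a margin if and only if $\mathcal C$ is dominant. In that case the protocol can be chosen to work also for unbounded delays with $t-\tau_{ij}(t)\to\infty$. If Problem 2 is solvable at all, then $\mathcal C$ is a limit of dominant objectives whose seminorms all have the same kernels.*

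*Proof:* See Appendix B.

Neither condition involves the transient dynamics of the plant or the choice of strongly connected graph. The protocols constructed in the proofs do use this information, and they may be slow and of high order.

## IV. APPLICATION TO MICROGRID VOLTAGE CONTROL

Let $u_i=q_i$ be the reactive power deviation of inverter $i$, and let $y_i=v_i$ collect the voltage deviations it measures. The linearized grid is any Hurwitz plant (1) with transfer matrix $G(s)$ from $q$ to $v$. Put $X=G(0)$. Loads and measurement offsets enter as arbitrary constants in $v$. Local inverter dynamics, such as the double integrator of [1], can be included in (2).

Given shares $\alpha_i>0$ with $\sum\alpha_i=1$, and weights $\gamma=(\gamma_i)\ne0$, the objective is

$$q_i=\alpha_i\lambda\ \text{ for a common }\lambda,\qquad \sum_i\gamma_i^Tv_i=0. \tag{5}$$

**Scenario 1:** *The lead inverter measures a pilot bus.*

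Here $\gamma_i=0$ for $i\ge2$, and $V=\gamma_1^Tv_1$ is the pilot voltage. Other local measurements are allowed. Let $\sigma_j=\alpha_j\,\partial V/\partial q_j$ be the steady-state influence of inverter $j$.

**Theorem 3 (pilot bus)** *Each of Problems 1 and 2 is solvable with a margin if and only if*

$$|\sigma_1|>\sum_{j\ge2}|\sigma_j|. \tag{6}$$

*If the reverse strict inequality holds, Problem 1 has no solution.*

For example, three or more inverters with equal nonzero influence cannot regulate a pilot bus for all delays by any protocol (2). This includes the scheme of [1] with its adaptive gains frozen at any positive values, when only the lead inverter has undelayed access to the reference.

**Scenario 2:** *Each inverter measures its terminal voltage.*

Now the $\gamma_i$ are scalars with $\sum\gamma_i=1$. For an inductive grid, $X$ is symmetric positive definite. Our test case is the star

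$$X_\epsilon=\mathbf 1\mathbf 1^T+\epsilon I,\qquad \epsilon>0,$$

in which feeders of reactance $\epsilon$ join the inverters to a load of unit reactance. Put $\bar\alpha=\max_i\alpha_i$.

The share-weighted average, $\gamma=\alpha$, is a familiar objective in DC microgrids [14]. For this objective, we use the following protocol based on the wave variables of [4].

**Proposed protocol:** Suppose the graph contains a spanning tree of two-way links. Inverter $i$ keeps one state $\chi_{ij}$ for each of its $n_i$ tree neighbors and applies

$$q_i=\alpha_i\lambda_i,\qquad \lambda_i=\frac1{n_i}\Big(\sum_j\chi_{ij}-\alpha_iv_i\Big),\qquad \dot\chi_{ij}=-\chi_{ij}+(2\lambda_j-\chi_{ji})(t-\tau_{ij}). \tag{7}$$

The protocol is scale-free: each inverter needs only its own share and its tree neighbors.

**Theorem 4 (average voltage, constant delays)**

*(a) If $\bar\alpha<1/2$ and $\gamma\ne\alpha$, then Problem 1 has no solution on $X_\epsilon$ for all sufficiently small $\epsilon$.*

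*(b) If $\gamma=\alpha$, then Problem 1 is solvable with a margin for every symmetric positive definite $X$. If $G(s)+G(s)^*>0$ for $\operatorname{Re}s\ge0$ and the spanning tree exists, then (7) is such a solution.*

The condition on $G$ holds, for instance, for a static inductive grid with measurement filters, $G(s)=X/(1+s/\omega_c)$.

**Scenario 3:** *The delays in Scenario 2 vary in time.*

**Theorem 5 (average voltage, time-varying delays)** *Let $\gamma=\alpha$ and $\bar\alpha<1/2$. Problem 2 has no solution on $X_\epsilon$ if*

$$\epsilon\sum_i\alpha_i^2<(1-2\bar\alpha)^2. \tag{8}$$

*For equal shares, (8) reads $\epsilon<(N-2)^2/N$. This threshold is sharp: for larger $\epsilon$ than $(N-2)^2/N$, Problem 2 is solvable with a margin.*

Theorems 4(a) and 5 together show that, when $\bar\alpha<1/2$, every average of terminal voltages fails under time-varying delays on stars with short enough feeders.

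*Proof:* Theorems 3–5 are proved in Appendix C.

## V. CONCLUSION

We have characterized, up to limiting cases, the objectives that linear time-invariant protocols can enforce independently of communication delays. In microgrids, the choice of regulated voltage decides whether this is possible. Pilot bus regulation requires a dominant lead inverter. The share-weighted average tolerates all constant delays, but in general not all time-varying ones.

The results do not exclude protocols that measure the delays or keep retuning their gains. They show that, outside the conditions above and their limiting cases, a designer needs a delay bound, a relaxed objective, or a protocol beyond the class (2).

## APPENDIX A

Index the links by $e$. With $\bar x=(x,\chi)$, the undisturbed closed loop is

$$\dot{\bar x}=\mathcal A_0\bar x+\sum_e\mathcal A_e\bar x(t-\tau_e).$$

Put $\mathcal A(z)=\mathcal A_0+\sum_e z_e\mathcal A_e$ and $\psi(s,z)=\det(sI-\mathcal A(z))$. The next lemma is a version of the test in [9].

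**Lemma 2** *If $\mathcal A(z)$ is Hurwitz on the closed unit polydisc, the closed loop is stable for all constant delays. If it is stable for all constant delays, then $\mathcal A(z)$ is Hurwitz on the open unit polydisc and at $z=\mathbf 1$.*

*Proof:* The characteristic roots solve $\psi(s,(e^{-s\tau_e})_e)=0$, which gives the first claim.

For the second, zero delays show that $\mathcal A(\mathbf 1)$ is Hurwitz. For real $\omega\ne0$, every point of the torus has the form $(e^{-\mathrm i\omega\tau_e})_e$. Hence $\psi(\mathrm i\omega,\cdot)$ has no zero on the torus.

Fix all coordinates but $z_1$. The number of zeros with $|z_1|<1$ is locally constant in $\omega\ne0$ and vanishes for large $|\omega|$, so it always vanishes. Repeating this for each coordinate shows that $\psi(\mathrm i\omega,\cdot)$ has no zero in the closed polydisc.

By Hurwitz's theorem and $\psi(0,\mathbf 1)\neq0$, the limit $\psi(0,\cdot)$ has no zero in the open polydisc. So $\mathcal A(z)$ has no imaginary eigenvalue on the connected set formed by the open polydisc and $\mathbf 1$. It is therefore Hurwitz on that set. ∎

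For $\theta\in[0,1]$, let $\mathcal C_\theta$ be the set of $w$ for which some $\chi$ satisfies

$$(0,u_i)=\Theta_{ii}\mu_i+\theta\sum_{j\in\mathcal N_i}\Theta_{ij}\mu_j\quad\text{for all }i. \tag{A.1}$$

**Lemma 3** *Let the closed loop be stable for all constant delays. Then $\mathcal C_\theta$ is a continuous path of $p$-dimensional subspaces, $\mathcal C_0$ is decentralized, and $\mathcal C_\theta\in\Omega$ for $\theta<1$. The protocol enforces $\mathcal C$ if and only if $\mathcal C_1=\mathcal C$.*

*Proof:* By Lemma 2, $\mathcal A(\theta\mathbf 1)$ is nonsingular. So the equations $\dot\chi=0$ in (A.1) have full row rank in $(\chi,y)$. Their solution space has dimension $p$ and is continuous in $\theta$. The map $(\chi,y)\mapsto w$ is injective on this space, since $w=0$ gives $(0,\chi)\in\ker\mathcal A(\theta\mathbf 1)$. At $\theta=0$ the same count applies to each agent separately.

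Let $\theta<1$, and let $c\in\mathcal C_\theta\cap\Xi\mathcal B$ have protocol state $\chi$. Divide the $i$th equation of (A.1) by $\xi_i$. The variables $(\chi_i/\xi_i,c_i/\xi_i)$ then satisfy the steady-state equations with link factors $z_{ij}=\theta\xi_j/\xi_i$. Since $\Xi^{-1}c\in\mathcal B$, adjoining the plant state gives a vector in $\ker\mathcal A(z)$. Lemma 2 forces $c=0$.

Finally, the disturbed closed loop converges to its unique equilibrium, where $w\in\mathcal C_1$. Every point of $\mathcal C_1$ occurs for some disturbance, and $d_0=0$ suffices if $A$ is Hurwitz. As $\dim\mathcal C_1=\dim\mathcal C$, the last claim follows. ∎

*Reduction to a stable plant:* Take a stabilizing protocol without links, with local transfer matrices $K_i(s)$. Perturb it so that its state matrices are invertible, and add a new input $r_i$ to $u_i$. The result is a Hurwitz plant from $r$ to $y$. In steady state $r_i=u_i-K_i(0)y_i$. This is a change of coordinates within each $W_i$, so it does not affect Definitions 1 and 2.

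In Lemma 1 and in constructing protocols, we may therefore assume that $A$ is Hurwitz. Let $\Pi(s)$ be the transfer matrix from $u$ to $w$, and put $\Pi=\Pi(0)$, so that $\mathcal B=\operatorname{im}\Pi$. Define the block diagonal matrix $R^0$ by $R^0w=u$. Then $R^0\Pi(s)=I$.

*Proof of Lemma 1:* Write $\mathcal D_i=\ker R_i$, where $R_i$ has $m_i$ rows. Then $\mathcal D$ is decentralized exactly when $\det(\operatorname{diag}(R_i)\Pi)\ne0$. The matrix $R^0$ gives an example.

Given two decentralized subspaces $\mathcal D$ and $\mathcal D'$, consider the mixed tuples

$$(\mathcal D'_1,\dots,\mathcal D'_k,\mathcal D_{k+1},\dots,\mathcal D_N).$$

Their determinants are polynomials in the entries of the $R_i$ and $R_i'$, and none is identically zero. After an arbitrarily small perturbation of $\mathcal D$ and $\mathcal D'$, all mixed tuples are therefore decentralized.

Consecutive tuples differ in one factor, say the $k$th. With the other factors fixed, the admissible $k$th factors are the complements in $W_k$ of

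$$\{b_k:\ b\in\mathcal B,\ b_j\text{ lies in the $j$th factor for all }j\ne k\}.$$

The complements of a subspace form an affine space, which is path-connected. ∎

*Proof of Theorem 1, necessity:* By Lemma 3, $\mathcal C_\theta\in\Omega_0$ for $\theta<1$, and $\mathcal C_\theta\to\mathcal C$. If there is a margin, apply Lemma 3 to the protocol with enlarged link gains. For that protocol, $\mathcal C=\mathcal C_\theta$ with some $\theta<1$.

*Proof of Theorem 1, sufficiency:* Let $\mathcal C\in\Omega_0$. Lift a path in $\Omega$ from $\{u=0\}$ to $\mathcal C$ to real matrices $R(t)$ with $m$ rows, so that

$$R(0)=R^0,\qquad \ker R(1)=\mathcal C,\qquad \det\big(R(t)\Xi\Pi\big)\ne0 \tag{A.2}$$

for $t\in[0,1]$ and $\xi\in\mathbb T^N$. By uniform approximation with fixed endpoints, we may take $R(t)$ polynomial in $t$. Partition it into blocks $R_{ij}(t):W_j\to\mathbb R^{m_i}$.

***Step 1: a polynomial that detects clock shifts.*** Give each link a variable $\zeta_e$, and each walk the product of its link variables. Choose a closed walk that uses every link. For each simple directed cycle, form another closed walk by splicing that cycle into it. Let $f(\zeta)$ be the average of the monomials of all these closed walks.

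On the closed polydisc $|f|\le1$. Also, $f(\zeta)=1$ forces every one of the monomials to equal 1. In that case all $|\zeta_e|=1$ and every directed cycle has product 1. Strong connectivity then gives

$$\zeta_{ij}=\xi_j/\xi_i\quad\text{for some }\xi\in\mathbb T^N. \tag{A.3}$$

***Step 2: a polynomial that follows the path.*** The Taylor series of $1-(1-z)^{1/n}$ has no constant term, and its coefficients are nonnegative with sum 1. Truncate it with a tail of mass less than $1/n$, and add that mass to the last coefficient.

This gives real polynomials $\phi_n$ with $\phi_n(0)=0$ and $\phi_n(1)=1$. On the closed unit disc, $|(1-z)^{1/n}|\le2^{1/n}$ and $|\arg(1-z)^{1/n}|\le\pi/(2n)$. Hence $\operatorname{dist}(\phi_n(z),[0,1])\to0$ uniformly. Moreover, $\phi_n\to0$ uniformly outside any neighborhood of $z=1$.

Let $\pi_{ij}(\zeta)$ be the monomial of a fixed path from $j$ to $i$, with $\pi_{ii}=1$. Define $\mathcal R_n(\zeta)$ by its blocks

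$$\mathcal R_{n,ij}(\zeta)=\pi_{ij}(\zeta)\,R_{ij}\big(\phi_n(f(\zeta))\big).$$

We claim that, for large $n$, the matrix $\mathcal R_n(\zeta)\Pi$ is invertible on the closed polydisc. Otherwise there are singular points $\zeta^n$ with, along a subsequence, $\zeta^n\to\zeta$ and $\phi_n(f(\zeta^n))\to t\in[0,1]$.

- If $f(\zeta)\ne1$, then $t=0$ and the limiting matrix is $R^0\Pi=I$.
- If $f(\zeta)=1$, then by (A.3) the limiting matrix is $\operatorname{diag}(\xi_i^{-1}I_{m_i})R(t)\Xi\Pi$, which is invertible by (A.2).

Both cases contradict singularity. Fix such an $n$ and write $\mathcal R=\mathcal R_n$. Then $\mathcal R(0)=R^0$ and $\mathcal R(\mathbf 1)=R(1)$.

***Step 3: realization.*** Each closed walk in $f$ visits every agent. So every monomial in block $(i,j)$ of $\mathcal R(\zeta)-R^0$ belongs to a walk of positive length from $j$ to $i$.

Relay $w_j$ along each such walk, with a filter $1/(1+Ts)$ after every link. Let $u_i$ be minus the corresponding linear combination of the final filter states. This is a protocol (2), and it imposes

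$$\mathcal R\big(z/(1+Ts)\big)w=0.$$

In particular, $\mathcal C_1=\mathcal C$. If $n_c$ is the number of filter states, then

$$\psi(s,z)=\det(sI-A)\,(s+1/T)^{n_c}\det\big[\mathcal R\big(z/(1+Ts)\big)\Pi(s)\big].$$

Let $\operatorname{Re}s\ge0$ and $|z_e|\le1$. By Step 2 and compactness, there is $s_0>0$, independent of $T$, such that the last determinant is nonzero for $|s|\le s_0$. For $|s|\ge s_0$, the matrix inside it tends uniformly to $R^0\Pi(s)=I$ as $T\to\infty$.

For large $T$, therefore, $\mathcal A(z)$ is Hurwitz on the closed polydisc, and hence on a slightly larger one. Lemma 2 gives stability with a margin. ∎

## APPENDIX B

*Proof of Theorem 2, necessity:* Let the closed loop be stable for all bounded delays. By Lemma 2, $\mathcal A_0$ is Hurwitz. Regard the terms $h_i$ in (2) as free inputs. For constant $h$ there is a unique equilibrium, at which $\mu_j=\sum_iS_{ji}h_i$ for fixed matrices $S_{ji}$.

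Let $Z=(Z_i)$ be a tuple of origin-symmetric compact convex sets in the spaces of the $h_i$. Using Minkowski sums, define

$$(\mathcal TZ)_k=\sum_{j\in\mathcal N_k}\sum_i\Theta_{kj}S_{ji}Z_i .$$

The map $\mathcal T$ is additive, positively homogeneous, monotone and continuous. Let $Z^0$ be the tuple of unit balls, and let $|Z|$ be the largest radius in $Z$. By submultiplicativity,

$$\varrho=\lim_n|\mathcal T^nZ^0|^{1/n}$$

exists, and $|\mathcal T^nZ^0|\ge\varrho^n$. For $t>\varrho$, put

$$Z(t)=\sum_{n\ge0}t^{-n}\mathcal T^nZ^0=Z^0+t^{-1}\mathcal TZ(t). \tag{B.1}$$

***Step 1: $\varrho\le1$.*** Suppose that $\varrho>1$. The sum of the mean widths of a tuple is additive and comparable to $|\cdot|$. Hence $|Z(t)|\to\infty$ as $t\downarrow\varrho$. Normalizing (B.1) and applying Blaschke's selection theorem gives $Z\ne0$ with $\mathcal TZ=\varrho Z$.

Fix $\varrho'\in(1,\varrho)$. Choose points $h_{i,1},\dots,h_{i,L}\in Z_i$ whose convex hull contains $(\varrho'/\varrho)Z_i$. Then there are probability vectors $a^{klji}$ such that

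$$\varrho' h_{k,l}=\sum_{j\in\mathcal N_k}\sum_i\Theta_{kj}S_{ji}\sum_{l'}a^{klji}_{l'}h_{i,l'} .$$

With these weights fixed, the right side defines a linear map $\Lambda$ on arrays $(h_{i,l})$. This map has the eigenvalue $\varrho'$.

We now approximate $\Lambda$ by a choice of delays. Divide time into periods, each containing one slot of length $T$ for every triple $(k,l,j)$ with $j\in\mathcal N_k$. Associate with a period the array

$$h_{k,l}=\sum_{j\in\mathcal N_k}\Theta_{kj}\,\mu_j\big(\text{end of slot }(k,l,j)\big).$$

At any time in the next period, agent $i$ can be given the input $h_{i,l'}$. It suffices to let $t-\tau_{ij}(t)$ be the end of the earlier slot $(i,l',j)$, for each $j\in\mathcal N_i$. During slot $(k,l,j)$, let each agent $i$ cycle through these inputs with duty ratios $a^{klji}$. The resulting delays are periodic and bounded by two periods.

The state and the array at the end of a period depend linearly on those at the end of the previous period. Let the cycling time tend to zero, and then let $T\to\infty$. Since $\mathcal A_0$ is Hurwitz, this linear map converges to one that ignores the old state and acts on arrays as $\Lambda$.

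For suitable finite parameters, the map therefore has an eigenvalue of modulus greater than 1, and hence an unbounded real orbit. Run one period from the first point of that orbit, and use the result as the initial history. This gives an unbounded solution, a contradiction.

***Step 2: the seminorms.*** Fix $\theta\in(0,1)$ and $1<t<1/\theta$. The sets $Z_i(t)$ are the unit balls of norms $|\cdot|_i$. By (B.1),

$$\theta\mathcal TZ(t)\subset\kappa Z(t),\qquad\kappa=\theta t<1.$$

Define

$$\|w_i\|_i=\min\big\{|h_i|_i:\ (0,u_i)=\Theta_{ii}(\chi_i,y_i)+h_i\text{ for some }\chi_i\big\}.$$

These are seminorms, and their kernels form $\mathcal C_0$ for every $\theta$.

Let $c\in\mathcal C_\theta$, with associated vectors $\mu^c_i$ and inputs $h^c_k=\theta\sum_{j\in\mathcal N_k}\Theta_{kj}\mu^c_j$. Let $b^i\in\mathcal B$ satisfy $b^i_i=c_i$. Put $h^i_i=h^c_i$. For $j\ne i$, let $h^i_j$ attain the minimum in $\|b^i_j\|_j$.

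The equilibrium for the input $h^i$ has $w=b^i$ and $\mu_i=\mu_i^c$. Thus $\mu^c_i=\sum_jS_{ij}h^i_j$, and so

$$\max_k|h^c_k|_k\le\kappa\max\Big\{\max_i|h^c_i|_i,\ \max_{i\ne j}\|b^i_j\|_j\Big\}.$$

Since $\kappa<1$ and $\|c_k\|_k\le|h_k^c|_k$, inequality (4) follows. So every $\mathcal C_\theta$ with $0<\theta<1$ is dominant. Both necessity statements now follow as in Theorem 1.

*Proof of Theorem 2, sufficiency:* Let the kernels of the seminorms form $\mathcal D$.

***Step 1: a local loop.*** By Lemma 1, there is a block diagonal path (A.2) that ends at $\mathcal D$. Apply the argument of Appendix A to $R(\phi_n(\zeta))$, with the single variable $\zeta=1/(1+T_0s)$ realized by local filters. This gives a stabilizing protocol without links.

Add an input $r_i$ to $u_i$. The result is a Hurwitz system whose steady states satisfy $R_iw_i=r_i$, where $\ker R_i=\mathcal D_i$. Put $R=\operatorname{diag}(R_i)$, and define norms by $|R_iw_i|=\|w_i\|_i$.

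Let $P:\mathbb R^m\to\mathcal B$ be the steady-state map from $r$ to $w$, so that $RP=I$. Define the locally available signal

$$\delta_i(w)=w_i-P_{ii}R_iw_i\in\mathcal D_i .$$

Then $c_i=(Pr)_i$ exactly when $r_i=R_ic_i$ and $\delta_i(c)=\sum_{j\ne i}P_{ij}r_j$.

If $c\in\mathcal C$ and $\delta(c)=0$, apply (4) with $R_jb^i_j=0$ for $j\neq i$. This gives $Rc=0$, and hence $c=0$. So $\delta:\mathcal C\to\mathcal D$ is bijective. Put $Q=R\,(\delta|_{\mathcal C})^{-1}$. Then $w\in\mathcal C$ if and only if $Rw=Q\delta(w)$, and (4) becomes

$$\Big|\sum_i\sum_{j\ne i}Q_{ki}P_{ij}r^i_j\Big|\le\kappa\max_{i\ne j}|r^i_j|\quad\text{for all }k\text{ and all }r^i_j. \tag{B.2}$$

***Step 2: the exchange.*** Relay $\delta_i(w)$ to each agent $k$ along a fixed path, with a filter $1/(1+s)$ after every link. Call the received signal $\hat\delta_{ki}$, with $\hat\delta_{kk}=\delta_k(w)$. Set

$$T\dot r_k=-r_k+\sum_iQ_{ki}\hat\delta_{ki}.$$

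Every steady state of this protocol lies in $\mathcal C$.

For stability, write $w=Pr+\tilde w$. Then $\tilde w$ is the output of a fixed Hurwitz system driven by $\dot r$, and

$$\delta_i(w)=\sum_{j\ne i}P_{ij}r_j+\delta_i(\tilde w).$$

Each $\hat\delta_{ki}$ is an average of past values of $\delta_i(w)$, with total weight at most 1, plus a decaying term due to the initial data.

Let $M_r$, $M_{\dot r}$ and $M_{\tilde w}$ be the suprema over $[0,t]$ of $\max_j|r_j|$, $|\dot r|$ and $|\tilde w|$. By (B.2),

$$M_r\le\kappa M_r+KM_{\tilde w}+K_0,\qquad M_{\tilde w}\le KM_{\dot r}+K_0,\qquad TM_{\dot r}\le K(M_r+M_{\tilde w})+K_0 .$$

Here $K$ is independent of $T$ and of the delays, and $K_0$ depends on the initial data but not on $t$. For large $T$, these inequalities bound all signals.

If $t-\tau_{ij}(t)\to\infty$, the upper limits satisfy the same inequalities with $K_0=0$, so they vanish. Multiplying the link gains by $g>1$ replaces $\kappa$ by at most $g^N\kappa$. For $g$ near 1 the argument still applies, which gives the margin. ∎

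## APPENDIX C

For the objective (5), let $X_{ij}=\partial v_i/\partial q_j$ and define

$$\Delta(\xi)=\sum_{i,j}\gamma_i^TX_{ij}\alpha_j\,\xi_i\bar\xi_j .$$

**Lemma 4** *If Problem 1 is solvable, then $\Delta$ has winding number zero along every closed curve in $\mathbb T^N$ on which it does not vanish. If there is a margin, then $\Delta$ has no zeros.*

*Proof:* For a subspace $\ker R$, consider the function $\det(R\Xi\Pi)/\prod_i\xi_i$. It is constant for $R=R^0$, and it has no zeros along any path in $\Omega$. Its winding numbers therefore vanish on $\Omega_0$. On any curve free of zeros, they also vanish for limits of such subspaces.

For (5), the substitution $\lambda_j=\xi_jq_j/\alpha_j$ shows that this function is a nonzero constant multiple of $\Delta$. Now apply Theorem 1. ∎

*Proof of Theorem 3:* Here $\Delta=\sum_j\sigma_j\xi_1\bar\xi_j$. Take $\xi_1=1$ and $\xi_j=\pm e^{-\mathrm it}$ for $j\ge2$, with the sign of $\sigma_j$. Along this curve,

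$$\Delta=\sigma_1+e^{\mathrm it}\sum_{j\ge2}|\sigma_j|.$$

This has winding number 1 if (6) is strictly reversed, and it has a zero in the case of equality. Lemma 4 gives the necessity claims.

Conversely, assume (6). Put $\|w_1\|_1=|V|$ and $\|w_j\|_j=|q_j|/\alpha_j$ for $j\ge2$. The kernels are decentralized because $\sigma_1\ne0$. For $c\in\mathcal C$, the left side of (4) is $|\lambda|$. The condition $b^1_1=c_1$ gives

$$\sigma_1\lambda+\sum_{j\ge2}\sigma_j\,q_j(b^1)/\alpha_j=0.$$

So (4) holds with any $\kappa<1$ exceeding $\sum_{j\ge2}|\sigma_j|/|\sigma_1|$. Theorem 2 then solves Problem 2 with a margin, and hence also Problem 1. ∎

*Proof of Theorem 4(a):* On $X_\epsilon$,

$$\Delta=(\gamma^T\xi)\,\overline{(\alpha^T\xi)}+\epsilon\,\gamma^T\alpha .$$

Call a zero of $\alpha^T\xi$ *regular* if the $\xi_j$ do not all lie on one line through the origin. At such a zero, the map $\xi\mapsto\alpha^T\xi\in\mathbb C$ is a submersion.

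Suppose that $\gamma^T\xi\ne0$ at some regular zero. Then there is a small loop near it on which $\alpha^T\xi$ winds once and $\gamma^T\xi$ does not wind. For small $\epsilon$, the function $\Delta$ has nonzero winding number on this loop, and Lemma 4 applies.

It remains to show that $\gamma=\alpha$ if $\gamma^T\xi$ vanishes at every regular zero. Since $\bar\alpha<1/2$, there is a strictly convex polygon with side lengths $\alpha_j$ in any prescribed order, for example one inscribed in a circle. Its side directions form a regular zero $\xi$.

At this point, $d(\gamma^T\xi)=\Lambda\,d(\alpha^T\xi)$ for some real-linear map $\Lambda$ of the plane. So each $\mathrm i\xi_j$ is an eigenvector of $\Lambda$ with eigenvalue $\gamma_j/\alpha_j$.

If three sides are pairwise nonparallel, then $\Lambda$ is scalar and all these ratios agree. Otherwise the polygon is a parallelogram, and opposite sides have equal ratios. If this happens for every ordering, all ratios again agree. The normalizations now give $\gamma=\alpha$. ∎

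*Proof of Theorem 4(b):* The subspaces

$$q=\alpha\lambda,\qquad (1-t)\lambda+t\,\alpha^Tv=0,\qquad t\in[0,1],$$

join $\{q=0\}$ to $\mathcal C$. They satisfy (3), because $(1-t)+t\Delta(\xi)>0$ when $X$ is positive definite. Theorem 1 gives the first claim.

For (7), suppose that $\mathcal A(z)$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, where all $|z_e|\le1$. An eigenvector satisfies $v=G(s)q$ and

$$\chi_{ij}=\zeta_{ij}(2\lambda_j-\chi_{ji}),\qquad \zeta_{ij}=z_{ij}/(1+s).$$

Since $|\zeta_{ij}|\le1$,

$$\sum_{i,j}|\chi_{ij}|^2\le\sum_{i,j}|2\lambda_i-\chi_{ij}|^2=\sum_{i,j}|\chi_{ij}|^2-4\operatorname{Re}\,q^*G(s)q .$$

Thus $q=0$, and the plant state, $v$ and all $\lambda_i$ vanish. It follows that $\sum_j\chi_{ij}=0$ and $\chi_{ij}=-\zeta_{ij}\chi_{ji}$. Removing leaves one at a time gives $\chi=0$, a contradiction. Lemma 2 and compactness give stability with a margin.

In steady state, $\chi_{ij}+\chi_{ji}=2\lambda_i=2\lambda_j$ on every tree edge, so the $\lambda_i$ agree. Summing $n_i\lambda_i=\sum_j\chi_{ij}-\alpha_iv_i$ over $i$ then gives $\alpha^Tv=0$. ∎

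*Proof of Theorem 5:* Use the local coordinates $(q_i,\nu_i)$, where $\nu_i=v_i-\epsilon q_i$. Put $\eta=\epsilon\sum\alpha_i^2$. Then

$$\mathcal B=\Big\{\nu_i=\sum_jq_j\text{ for all }i\Big\},\qquad \mathcal C=\big\{q=\alpha\lambda,\ \alpha^T\nu=-\eta\lambda\big\}.$$

***Step 1: impossibility.*** By (8), there is $a$ with $\eta/(1-2\bar\alpha)<a<1-2\bar\alpha$. The boxes $K_i=\{|q_i|\le\alpha_i,\ |\nu_i|\le a\}$ have two extension properties.

(i) Every point of $K_k$ extends to $c\in\mathcal C$ with $c_j\in K_j$ and $|\nu_j|<a$ for $j\ne k$. Take $\lambda=q_k/\alpha_k$ and $\nu_j=-(\eta\lambda+\alpha_k\nu_k)/(1-\alpha_k)$.

(ii) Every point of $K_i$ extends to $b\in\mathcal B$ with $\nu_j=\nu_i$ and $|q_j|<\alpha_j$ for $j\ne i$. Take $q_j=\alpha_j(\nu_i-q_i)/(1-\alpha_i)$.

Suppose Problem 2 is solvable. By Theorem 2, there are dominant objectives $\mathcal C_\theta\to\mathcal C$ with seminorms $\omega_j(\theta)|\ell_j|$. Here $\omega_j(\theta)>0$, and the $\ell_j$ are fixed nonzero linear functionals on $W_j$.

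Let $U_j=\max_{K_j}|\ell_j|$. For each $k$, extend a maximizer in $K_k$ to $c^k\in\mathcal C$ by (i). Then extend each $c^k_i$ to $b^{k,i}\in\mathcal B$ by (ii). If every $\ell_j$ depends on $q_j$, we obtain

$$|\ell_k(c^k_k)|\ge U_k,\qquad |\ell_j(b^{k,i}_j)|<U_j\quad(j\ne i). \tag{C.1}$$

At most one $\ell_j$ can be independent of $q_j$. If two were, opposite values of $q$ at those two agents, with all other coordinates zero, would give a nonzero point of $\mathcal B$ in all the kernels.

If there is such a $j$, then (C.1) still holds for $k=j$, by the strict bound in (i). Multiply $U_j$, $c^j$ and all $b^{j,i}$ by a factor slightly larger than 1. Then (C.1) holds for every $k$.

The projection $\mathcal B\to W_i$ is onto. So, after scaling all the vectors up slightly, we can perturb them to satisfy (C.1) and $b_i^{k,i}=c^k_i$ with $c^k\in\mathcal C_\theta$, for $\theta$ near 1. Choosing $k$ to maximize $\omega_k(\theta)U_k$ contradicts (4).

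***Step 2: sharpness for equal shares.*** Choose $\beta>0$ such that $N\epsilon\beta E=1$, where $E=1+(N-1)\beta$. Use the seminorms $|\ell_i|$ with $\ell_i=q_i+\beta\nu_i$. Their kernels are decentralized, since $\sum_i\ell_i=(1+N\beta)\nu_1$ on $\mathcal B$.

A point $c\in\mathcal C$ has a common value $q_i=\bar q$, and $\sum_i\nu_i=-N\epsilon\bar q$. If $b^i_i=c_i$, then $\sum_{j\ne i}\ell_j(b^i_j)=E\nu_i-\bar q$. Summing over $i\ne k$ gives

$$\ell_k(c_k)=-\frac\beta E\sum_{i\ne k}\sum_{j\ne i}\ell_j(b^i_j).$$

Thus (4) holds with $\kappa=(N-1)^2\beta/E$. This is below 1 exactly when $(N-1)(N-2)\beta<1$, that is, when $\epsilon>(N-2)^2/N$. Theorem 2 completes the proof. ∎
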